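# The Optimal Order of Approximation by Multivariate Max-Min Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best order of uniform approximation available to max-min neural network operators. On the Hölder class of smoothness $s$ in $r$ variables, the least error with $N$ neurons has order $N^{-s/r}$ for $s\le1$, $N^{-s/(s+r-1)}$ for $1\le s\le2$, and $N^{-2/(r+1)}$ for $s\ge2$. The same orders are optimal for max-min operators of any size and depth that act on $N$ samples, and one explicit family attains both bounds. Pseudo-linear operators never improve on $N^{-1/r}$. For smooth functions, the cost of accuracy $\varepsilon$ therefore falls from $\varepsilon^{-r}$ to $\varepsilon^{-(r+1)/2}$ neurons, and no further. For samples on the uniform grid and nondegenerate functions, we also find the optimal order in every $L^p$. It changes form at $p=(r+1)/2$.

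## 1. Introduction and Preliminary

A neural network operator approximates a function by a network whose hidden neurons are fixed in advance, so that only the outer coefficients depend on the function. The neurons are usually built from a sigmoidal function.

**Sigmoidal function:** Here this means a non-decreasing $\mu:\mathbb R\to[0,1]$ with limit $0$ at $-\infty$ and $1$ at $+\infty$. Its density functions are
$$\varphi_\mu(t)=\tfrac12\big(\mu(t+1)-\mu(t-1)\big),\qquad \rho_\mu(y)=\varphi_\mu(y_1)\cdots\varphi_\mu(y_r).$$

Anastassiou [2] studied linear operators with such kernels, and Costarelli and Vinti [8] treated their max-product versions. Bede, Nobuhara, Daňková and Di Nola [6] proposed approximation in ordered semirings, including the max-min semiring. Aslan [3] brought this algebra to univariate neural network operators. Yadav, Singh and Dai [17] then introduced the multivariate operators
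$$\mathcal L_n(h;y)=\bigvee_k\left[h\Big(\frac kn\Big)\wedge\frac{\rho_\mu(ny-k)}{\bigvee_j\rho_\mu(ny-j)}\right],\tag{1.1}$$
where $\vee$ is the maximum and $\wedge$ the minimum. On the unit cube, $j$ and $k$ run over $\{0,\dots,n\}^r$. For Hölder functions of order $\beta\le1$ they obtained the rate $n^{-\alpha\beta/(\alpha+\beta)}$, where $\alpha$ measures the decay of $\mu$. They also compared (1.1) numerically with the linear and max-product operators. Since then, Aslan and Erb [4] have announced results on multivariate max-min sampling operators, and Boccali and Vinti [7] have studied saturation for max-product operators.

These works concern particular operators. They leave open what accuracy the max-min algebra itself permits, and at what cost in several variables. The closest answer we know concerns the max-plus algebra. There, $N$ quadratic basis functions give the order $N^{-2/r}$ by Akian, Gaubert and Lakhoua [1], and this is sharp for those basis functions by Gaubert, McEneaney and Qu [9]. A max-plus coefficient shifts a kernel, whereas a max-min coefficient only truncates it, and the answer turns out to be different.

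We write $\mathcal R=[0,1]^r$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the supremum norm on $\mathcal R$. The modulus of continuity is $\omega(h,\delta)$, and
$$\omega_2(h,\delta)=\sup\{|h(y+u)-2h(y)+h(y-u)|:\ y\pm u\in\mathcal R,\ |u|\le\delta\}.$$
Let $s=l+\beta$ with $l\ge0$ an integer and $0<\beta\le1$. The class $H^s$ consists of those $h\in C^l(\mathcal R,[0,1])$ whose partial derivatives of orders $1,\dots,l$ are bounded by $1$, and whose derivatives of order $l$ are $\beta$-Hölder with constant $1$. Positive constants $c,C$ may change from line to line and never depend on $N,n,q$. A quotient with denominator zero is read as $+\infty$.

**Definition 1.1.** A *kernel* is any function $w:\mathcal R\to[0,1]$ that does not depend on $h$.

1. A *max-min operator with $N$ neurons* has the form
$$T(h;y)=\bigvee_{k=1}^N c_k(h)\wedge w_k(y),$$
with arbitrary kernels $w_k$ and arbitrary functionals $c_k:C(\mathcal R,[0,1])\to[0,1]$.
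2. A *max-min operator with nodes $X$* is any fixed finite expression formed with $\vee$ and $\wedge$ from kernels $w(y)$ and samples $h(x)$, $x\in X$. Its size and depth are unrestricted.

Consider the infimum over $T$ of $\sup_{h\in H^s}\|Th-h\|$. We denote it by

- $d_N(s)$, if $T$ has $N$ neurons (the max-min analogue of the Kolmogorov width);
- $e_N(s)$, if $T$ has at most $N$ nodes;
- $\pi_N(s)$, if $T$ has $N$ neurons and satisfies $T(h\vee g)=Th\vee Tg$.

The last condition holds for every pseudo-linear operator, in particular for (1.1) [17, Lemma 2.2]. Put
$$\sigma=\min(s,2),\qquad \kappa=\frac{\sigma}{\max(\sigma,1)+r-1}.\tag{1.2}$$
Our main result, Theorem 3.1, is
$$d_N(s)\asymp e_N(s)\asymp N^{-\kappa},\qquad \pi_N(s)\asymp N^{-\min(s,1)/r}.$$
These orders coincide for $r=1$, so the gain over pseudo-linear operators is a multivariate effect. Section 2 constructs the operators, Section 3 proves their optimality, and Section 4 treats the uniform grid.

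Several ingredients come from elsewhere. Our operators are modelled on the openings of mathematical morphology [16]. The coefficients in Theorem 2.4 are obtained by residuation, as in Sanchez [15]. Property $(C_2)$ below is the fooling-set argument of communication complexity [13]. The exponents $s/(s+r-1)$ and $2/(r+1)$ also occur in the statistical estimation of smooth and convex sets [12], and the second is familiar from integer hulls of balls [5]. To our knowledge, they have not been obtained for max-min operators.

**Lemma 1.2.** Let $t\in\mathbb R$.

$(C_1)$ Let $T$ have nodes $X$, and suppose that no $x\in X$ satisfies $h(x)\ge t>g(x)$. Then $T(h;y)\ge t$ implies $T(g;y)\ge t$.

$(C_2)$ Let $T$ have $N$ neurons and let $Z\subset\mathcal R$. Suppose that functions $h_z$, $z\in Z$, satisfy $T(h_z;z)\ge t$, and that $T(h_z;z')\wedge T(h_{z'};z)<t$ whenever $z\ne z'$. Then $\#Z\le N$.

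**Proof.** The implication in $(C_1)$ holds for a single sample and for a kernel, and it is preserved by $\vee$ and $\wedge$.

For $(C_2)$, choose for each $z$ an index $k$ with $c_k(h_z)\ge t$ and $w_k(z)\ge t$. If $z\neq z'$ had the same index, both $T(h_z;z')$ and $T(h_{z'};z)$ would be at least $t$. ∎

We use the following theorem of Johnen and Scherer [10]. For $h\in C(\mathcal R)$ and $0<\delta\le1$, there is an $f\in W^2_\infty(\mathcal R)$ with $\|h-f\|+\delta^2|f|_{W^2_\infty}\le C(r)\,\omega_2(h,\delta)$.

**Lemma 1.3.** For $h\in C(\mathcal R)$ and $n\in\mathbb N$, there are $f\in C^1(\mathcal R)$ and $G,H\ge0$ such that
$$|\nabla f(y)|\le G,\qquad |f(x)-f(y)-\nabla f(y)\cdot(x-y)|\le H|x-y|^2\qquad(x,y\in\mathcal R),\tag{1.3}$$
and
$$\|h-f\|+H/n^2\le C\omega_2(h,1/n),\qquad G/n\le C\omega(h,1/n).$$

**Proof.** Apply the quoted theorem with $\delta=1/n$. Only the bound on $G$ remains. For each $y$ and $i$, one of the points $y\pm e_i/(2n)$ lies in $\mathcal R$. Hence
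$$|\partial_if(y)|/(2n)\le\omega(h,1/n)+2\|h-f\|+H/(4n^2).$$
Now use $\omega_2\le2\omega$. ∎

## 2. Convergence of second-order max-min neural network operators

Let $1\le q\le n$ be integers. We sample along the edges of the grid of mesh $1/n$, dividing each edge into $q$ parts:
$$X_{n,q}=\{x\in\mathcal R\cap(nq)^{-1}\mathbb Z^r:\ \text{at most one coordinate of }nx\text{ is not an integer}\}.$$
For $D\ge2$, let $J_{n,q}(D)$ be the set of pairs $(k,m)$ with $k\in\mathbb Z^r\cap[-Dn,Dn]^r$ and $m\in\{1,2,\dots\}$ such that
$$|\sqrt m-R|\le D\quad\text{for some }R\in\{1,2,4,8,\dots\},\ R\le q.$$
Each $R$ admits at most $4DR+D^2+1$ values of $m$. Summing the geometric series gives the second of the bounds
$$\#X_{n,q}\le Cn^rq,\qquad \#J_{n,q}(D)\le C(r,D)\,n^rq.\tag{2.1}$$

For a sigmoidal function $\mu$ and $\lambda>0$, define
$$\mathcal S_{n,q}(h;y)=\bigvee_{(k,m)\in J_{n,q}(\sqrt r+1)}\Big[c_{k,m}(h)\wedge\mu\big(\lambda(m+1-|ny-k|^2)\big)\Big],\tag{2.2}$$
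where
$$c_{k,m}(h)=\bigwedge\{h(x):\ x\in X_{n,q},\ |nx-k|^2\le m+3r+8\}.\tag{2.3}$$
A neuron is omitted if the set in (2.3) is empty. This operator is of both kinds in Definition 1.1.

**Theorem 2.1.** Let $\tau=\mu(-\lambda)\vee(1-\mu(\lambda))$. For every $h\in C(\mathcal R,[0,1])$,
$$\|\mathcal S_{n,q}(h)-h\|\le C(r)\Big(\omega_2\big(h,\tfrac1n\big)+\frac1q\,\omega\big(h,\tfrac1n\big)\Big)\vee\tau .$$
In particular, $\mathcal S_{n,q}(h)\to h$ uniformly as $n,\lambda\to\infty$.

The proof rests on two lemmas. The first explains why samples on the edges suffice.

**Lemma 2.2.** For $y\in\mathcal R$ and $a,b\in\mathbb R^r$, there is an $x\in X_{n,q}$ with
$$|x-y|\le\frac{\sqrt r}n,\qquad a\cdot(x-y)\le\frac{|a|}{nq},\qquad b\cdot(x-y)\le\frac{|b|}{nq}.$$

**Proof.** Let $Q\subset\mathcal R$ be a closed grid cube of side $1/n$ containing $y$. The polytope $\{z\in Q:a\cdot(z-y)\le0\}$ contains $y$. It therefore has a vertex $z$ with $b\cdot(z-y)\le0$. At a vertex, $r$ linearly independent constraints are active, and at least $r-1$ of them come from facets of $Q$. So $z$ lies on an edge of $Q$. Let $x$ be a node on that edge nearest to $z$. ∎

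**Lemma 2.3.** Let $f:\mathcal R\to\mathbb R$ satisfy (1.3), let $y\in\mathcal R$, and put $E=H/n^2+G/(nq)$. The following hold for indices in $J_{n,q}(\sqrt r+1)$.

$(B_1)$ If $|ny-k|^2<m+2$, then the set in (2.3) is nonempty and $c_{k,m}(f)\le f(y)+CE$.

$(B_2)$ Some $(k,m)$ satisfies $|ny-k|^2\le m$ and $c_{k,m}(f)\ge f(y)-CE$.

**Proof.** For $(B_1)$, apply Lemma 2.2 with $a=ny-k$ and $b=\nabla f(y)$. Since $|a|\le\sqrt m+1\le(\sqrt r+3)q$, the resulting node satisfies
$$|nx-k|^2=|a|^2+2n\,a\cdot(x-y)+n^2|x-y|^2\le m+2+2(\sqrt r+3)+r\le m+3r+8.$$
Moreover, $f(x)\le f(y)+G/(nq)+rH/n^2$ by (1.3).

For $(B_2)$, write $\nabla f(y)=g\nu$ with $g\ge0$ and $|\nu|=1$. Let $R\in[1,q]$ be a power of two, to be chosen below. Take an integer point $k=ny+R\nu+e$ nearest to $ny+R\nu$, so that $|e|\le\sqrt r/2$. Put $m=\lfloor|ny-k|^2\rfloor+1$. Then $(k,m)$ belongs to the index set and $|ny-k|^2\le m$.

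Let $x$ occur in (2.3), and put $u=n(x-y)$. Then
$$|u|^2-2R\,\nu\cdot u-2e\cdot u=|nx-k|^2-|ny-k|^2\le3r+9.$$
As $2e\cdot u\le|u|^2/2+r/2$, we get
$$\nu\cdot u\ge\frac{|u|^2}{4R}-\frac CR.\tag{2.4}$$
Together with (1.3), this gives
$$f(x)-f(y)\ge\Big(\frac g{4nR}-\frac H{n^2}\Big)|u|^2-\frac{Cg}{nR}.$$

If $ng/(4H)\ge1$, let $R$ be the largest power of two not exceeding $\min\{q,ng/(4H)\}$. Then the bracket is non-negative, and $g/(nR)\le2g/(nq)+8H/n^2\le 8E$.

Otherwise let $R=1$. Then (2.4) gives $|u|\le C$, and $g/n<4H/n^2$. Hence $|f(x)-f(y)|\le CH/n^2$.

In both cases $f(x)\ge f(y)-CE$. ∎

**Proof of Theorem 2.1.** Take $f$ from Lemma 1.3. Since $|c_{k,m}(h)-c_{k,m}(f)|\le\|h-f\|$, statements $(B_1)$ and $(B_2)$ hold for $h$ with $CE$ replaced by
$$E'=C\big(\omega_2(h,1/n)+\omega(h,1/n)/q\big).$$
A term of (2.2) with $|ny-k|^2\ge m+2$ is at most $\tau\le h(y)+\tau$. Every other term is at most $h(y)+E'$ by $(B_1)$. The term given by $(B_2)$ is at least $(h(y)-E')\wedge(1-\tau)$, and $1-\tau\ge h(y)-\tau$. ∎

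The same accuracy can be reached with the kernel $\rho_\mu$ of (1.1), by using several dilations at each grid point. We assume that
$$\varphi_\mu\ \text{is even, positive and }C^2,\quad\text{and}\quad(\log\varphi_\mu)''<0\ \text{on }\mathbb R.\tag{2.5}$$
The logistic and hyperbolic tangent activations satisfy this condition (Section 5). Put $\Psi=\rho_\mu/\rho_\mu(0)$.

**Theorem 2.4.** Assume (2.5), and let $0<t_0<t_1<1$. There are constants $D$ and $C_*$, depending only on $r,\mu,t_0,t_1$, with the following property. For every $h\in C(\mathcal R,[t_0,t_1])$ there are $\gamma_{k,m}\in[0,1]$ such that, on $\mathcal R$,
$$0\le\bigvee_{(k,m)\in J_{n,q}(D)}\Big[\gamma_{k,m}\wedge\Psi\Big(\frac{ny-k}{\sqrt m}\Big)\Big]-h(y)\le C_*E,$$
where $E=\omega_2(h,1/n)+\omega(h,1/n)/q+\omega(h,1/n)^2$.

**Proof.** Write $w_{k,m}$ for the kernels. Let $\gamma_{k,m}$ be the largest $\gamma\in[0,1]$ with $\gamma\wedge w_{k,m}\le h+C_*E$ on $\mathcal R$. This gives the upper bound. For the lower bound, fix $y$ and put $t=h(y)$. It suffices to find $w=w_{k,m}$ with
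$$w(y)\ge t\qquad\text{and}\qquad t\wedge w\le h+CE\ \text{ on }\mathcal R,\tag{2.6}$$
where $C$ does not depend on $C_*$.

By (2.5), the function $V=-\log\Psi$ has a positive definite Hessian and its minimum at $0$. The set $\Omega=\{\Psi\ge t_0\}$ is compact and convex. On it $\nabla V$ is Lipschitz, and for some $\beta>0$,
$$V(\xi')\ge V(\xi)+\nabla V(\xi)\cdot(\xi'-\xi)+\beta|\xi'-\xi|^2.\tag{2.7}$$
Let $P$ be the norm with unit ball $\{\Psi\ge t\}$. It is equivalent to $|\cdot|$, uniformly in $t\in[t_0,t_1]$.

Take $f$ from Lemma 1.3 and write $\nabla f(y)=g\nu$ as before. Let $\xi_0$ minimize $\nu\cdot\xi$ on $\{\Psi\ge t\}$. Then $P(\xi_0)=1$ and $\nabla V(\xi_0)=-\alpha\nu$ with $c\le\alpha\le C$.

For a power of two $R\in[1,q]$, let $k$ be an integer point nearest to $ny-R\xi_0$, and put
$$m=\lfloor P(ny-k)^2\rfloor+1,\qquad \xi=(ny-k)/\sqrt m.$$
Then $|\sqrt m-R|\le C$ and $|k|\le Cn$. Thus $(k,m)\in J_{n,q}(D)$ for a suitable $D$. It also follows that $\sqrt m\asymp R$ and $|\xi-\xi_0|\le C/R$.

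We have $1-1/m\le P(\xi)\le1$. So $w(y)\ge t$, and $\xi$ lies within $C/m$ of the surface $\{\Psi=t\}$. Consequently,
$$V(\xi)\ge-\log t-C/R^2,\qquad |\nabla V(\xi)+\alpha\nu|\le C/R.$$

Let $x\in\mathcal R$. If $w(x)\le t_0$, then $w(x)\le h(x)$ and there is nothing to prove. Otherwise put $u=n(x-y)$ and $\zeta=t-(t\wedge w(x))$, and apply (2.7) with $\xi'=\xi+u/\sqrt m\in\Omega$. Using $C|u|/(R\sqrt m)\le\beta|u|^2/(2m)+C'/R^2$, we obtain
$$\frac\zeta{t_0}\ge\log\frac t{w(x)}\ge-\frac{\alpha\,\nu\cdot u}{\sqrt m}+\frac{\beta|u|^2}{2m}-\frac C{R^2}.$$
Hence $\nu\cdot u\ge c_1|u|^2/R-C/R-C_1R\zeta$, with constants independent of $R$. By (1.3),
$$f(x)-f(y)\ge\Big(\frac{c_1g}{nR}-\frac H{n^2}\Big)|u|^2-\frac{Cg}{nR}-\frac{C_1gR}n\,\zeta.\tag{2.8}$$

Put $R_0=\min\{q,\ c_1ng/H,\ n/(C_1g)\}$. If $R_0\ge1$, let $R$ be the largest power of two not exceeding $R_0$. Then
$$\frac g{nR}\le C\Big(\frac g{nq}+\frac H{n^2}+\frac{g^2}{n^2}\Big)\le CE,$$
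and (2.8) gives $f(x)-f(y)\ge-\zeta-CE$.

If $R_0<1$, let $R=1$. Then $g/n\le C(H+g^2)/n^2\le CE$. Also $|u|\le C$, because $\xi,\xi'\in\Omega$. So $|f(x)-f(y)|\le CE$.

In both cases $h(x)\ge t-\zeta-CE$, since $\|h-f\|\le CE$. This is (2.6). ∎

## 3. Optimal rate of approximation for multivariate max-min operators

We now show that no choice of kernels, coefficients or nodes gives a better order.

**Theorem 3.1.** Let $r\ge1$ and $s>0$. With constants depending only on $r$ and $s$,
$$d_N(s)\asymp e_N(s)\asymp\begin{cases}N^{-s/r},&0<s\le1,\\ N^{-s/(s+r-1)},&1\le s\le2,\\ N^{-2/(r+1)},&s\ge2,\end{cases}\qquad\quad \pi_N(s)\asymp N^{-\min(s,1)/r}.$$
For every sigmoidal function, the operators (2.2) attain the orders of $d_N(s)$ and $e_N(s)$ simultaneously.

**Proof.** Let $\sigma$ and $\kappa$ be as in (1.2).

*Upper bounds.* For $h\in H^s$ we have $\omega_2(h,1/n)\le Cn^{-\sigma}$ and $\omega(h,1/n)\le Cn^{-\min(s,1)}$. Take $q=\lceil n^{\max(\sigma,1)-1}\rceil\le n$, and take $\lambda$ so large that $\tau\le n^{-\sigma}$. Theorem 2.1 gives the error $Cn^{-\sigma}$. By (2.1), there are at most $Cn^{\sigma/\kappa}$ neurons and nodes. Hence $d_N(s),e_N(s)\le CN^{-\kappa}$.

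For $\pi_N(s)$, partition $\mathcal R$ into $\lfloor N^{1/r}\rfloor^r$ equal cubes. Use their indicators as kernels, and one sample from each as its coefficient.

*Test functions.* If $s\ge2$, put $\psi(u)=1-|u|^2$. If $s<2$, fix a smooth $\psi:\mathbb R^r\to[0,1]$ with $\psi(0)=1$ that vanishes for $|u|\ge1$. In both cases
$$\psi\le\psi(0)=1,\qquad \psi(u)\le0\quad\text{for }|u|\ge1.$$
Define $\ell\in(0,1)$ by $\ell^{-\sigma/\kappa}=2^rN$, and put
$$\eta=\min(\ell,\ell^\sigma),\qquad Z=\mathcal R\cap(\eta\mathbb Z\times\ell\mathbb Z^{r-1}).$$
Then $\#Z>\eta^{-1}\ell^{1-r}=2^rN$. For $z\in Z$ let
$$f_z(y)=\tfrac12+\gamma(y_1-z_1),\qquad h_z(y)=f_z(y)+\Delta\,\psi\Big(\frac{y-z}\ell\Big),\qquad \Delta=\gamma\ell^\sigma.$$
For a sufficiently small $\gamma=\gamma(r,s)>0$, all these functions belong to $H^s$. Indeed, for $s<2$ the function $\ell^s\psi((\cdot-z)/\ell)$ has Hölder norm of order $s$ bounded independently of $\ell$. For $s\ge2$ the added term is $\gamma(\ell^2-|y-z|^2)$.

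Put $t=\frac12+\frac\Delta2$. Suppose that $T$ has error less than $\Delta/2$ on every $f_z$ and $h_z$. Then $T(h_z;z)\ge t>T(f_z;z)$. We show that $T$ can have neither $N$ neurons nor $N$ nodes. This will give
$$d_N(s),\ e_N(s)\ \ge\ \Delta/2=\tfrac\gamma2(2^rN)^{-\kappa}.$$

*Neurons.* Take distinct $z,z'\in Z$, labelled so that $z_1'\le z_1$. If $|z-z'|\ge\ell$, then $h_z(z')\le f_z(z')\le\frac12$.

If $|z-z'|<\ell$, the points differ only in the first coordinate, and $\eta=\ell^\sigma$. Then $f_z(z')\le\frac12-\Delta$, so again $h_z(z')\le\frac12$.

Thus $T(h_z;z')<t$. By $(C_2)$, the operator needs at least $\#Z>N$ neurons.

*Nodes.* A point lies in at most $2^r$ of the boxes $z+(-\eta,\eta)\times(-\ell,\ell)^{r-1}$, $z\in Z$. If $T$ has at most $N$ nodes, the box around some $z$ therefore contains no node.

Suppose that $h_z(x)\ge t>f_z(x)$. Then $\psi((x-z)/\ell)>0$, so $|x-z|<\ell$. Also $t-\Delta\le f_z(x)<t$, so $|x_1-z_1|\le\ell^\sigma/2$. Hence $x$ lies in the empty box and is not a node. By $(C_1)$, $T(f_z;z)\ge t$, a contradiction.

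*Operators that preserve maxima.* For $s\le1$, use $\pi_N(s)\ge d_N(s)$. Let $s>1$, and let $T$ have $N$ neurons, preserve maxima, and have error at most $\varepsilon\in(0,\frac1{12}]$ on $H^s$. Such an operator is monotone. For $z\in\mathcal R$ put
$$a_i^\pm(y)=\tfrac12\pm\tfrac14(y_i-z_i)-3\varepsilon,\qquad g_z(y)=\bigwedge_{i,\pm}\big(1-a_i^\pm(y)\big)=\tfrac12-\tfrac14|y-z|_\infty+3\varepsilon.$$
The affine functions $a_i^\pm$ and $1-a_i^\pm$ belong to $H^s$. Since $g_z\vee\bigvee_{i,\pm} a_i^\pm\ge\frac12$, we have
$$T(g_z;z)\vee\bigvee_{i,\pm}T(a_i^\pm;z)\ge T(\tfrac12;z)\ge\tfrac12-\varepsilon.$$
But $T(a_i^\pm;z)\le\frac12-2\varepsilon$, so $T(g_z;z)\ge\frac12-\varepsilon$.

Monotonicity gives $Tg_z\le\bigwedge_{i,\pm} T(1-a_i^\pm)\le g_z+\varepsilon$. Hence $T(g_z;z')\le\frac12-2\varepsilon$ whenever $|z-z'|_\infty\ge24\varepsilon$. Applying $(C_2)$ to $\mathcal R\cap24\varepsilon\mathbb Z^r$ yields $N\ge(24\varepsilon)^{-r}$. Therefore $\pi_N(s)\ge N^{-1/r}/24$. ∎

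**Remark 3.2.** The saturation of $d_N$ is already caused by affine functions. Write $z=(z_1,\hat z)$ and $m=\lceil N^{1/(r+1)}\rceil$. For the more than $N$ points $z\in\mathcal R\cap(m^{-2}\mathbb Z\times m^{-1}\mathbb Z^{r-1})$, put
$$h_z(y)=\tfrac12+\tfrac1{2r}\big(y_1-z_1+\hat z\cdot(\hat y-\hat z)\big).$$
Then $h_z(z)=\frac12$ and $h_z(z')+h_{z'}(z)=1-|\hat z-\hat z'|^2/(2r)$. For $z\ne z'$, one of these two terms is at most $\frac12-1/(4rm^2)$. This follows from the identity if $\hat z\ne\hat z'$, and from the first coordinates otherwise. By $(C_2)$, every operator with $N$ neurons has error at least $1/(8rm^2)\ge N^{-2/(r+1)}/(32r)$ on one of the $h_z$.

For the kernel $\rho_\mu$, saturation persists when the centres and dilations are fitted to the function as well.

**Theorem 3.3.** Assume (2.5), and let $h(y)=\frac12+\gamma\log|y+e_1|$ with a sufficiently small $\gamma=\gamma(r,\mu)>0$. Then
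$$\inf\Big\|h-\bigvee_{k=1}^N b_k\wedge\Psi\big(\lambda_k(\cdot-z_k)\big)\Big\|\asymp N^{-2/(r+1)},$$
where the infimum is over all $b_k\in[0,1]$, $\lambda_k>0$ and $z_k\in\mathbb R^r$.

**Proof.** On $\mathcal R$ we have $1\le|y+e_1|\le\sqrt r+1$. For small $\gamma$, it follows that $\frac12\le h\le\frac58$ and that the gradient and Hessian of $h$ have norm at most $\gamma$. Theorem 2.4 with $q=n$ gives the upper bound.

For the lower bound, consider a network with error at most $\varepsilon>0$. We may assume that $\varepsilon$ is small in terms of $\gamma$. Each neuron $b\wedge w$, with $w=\Psi(\lambda(\cdot-z))$, is at most $h+\varepsilon$. The $N$ sets
$$U=\{y\in[\tfrac14,\tfrac34]^r:\ b\wedge w(y)\ge h(y)-\varepsilon\}$$
cover $[\frac14,\frac34]^r$. It suffices to show that each has volume at most $C\varepsilon^{(r+1)/2}$.

We claim that $b\le h(y)+C\varepsilon$ for $y\in U$. Put $F=w-h$, so that $F(y)\ge-\varepsilon$. It is enough to find $x\in\mathcal R$ with $F(x)>\varepsilon$ and $h(x)\le h(y)+C\varepsilon$, because the first inequality forces $b\le h(x)+\varepsilon$.

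If $F(y)>\varepsilon$, take $x=y$. Otherwise $w(y)\in[\frac14,\frac34]$. Then $|\nabla w(y)|\ge c_0\lambda$, and the Hessian of $w$ has norm at most $C_0\lambda^2$ within distance $1/\lambda$ of $y$. Here $c_0,C_0$ depend only on $r$ and $\mu$. There are two cases.

*Case 1: $|\nabla F(y)|\ge\gamma^2$.* Since also $|\nabla F(y)|\ge c_0\lambda-\gamma$, we have $|\nabla F(y)|\ge c(1+\lambda)$. Move from $y$ a distance $3\varepsilon/|\nabla F(y)|\le C\varepsilon/(1+\lambda)$ in the direction of $\nabla F(y)$. At the resulting point $x$, Taylor's formula gives $F(x)\ge2\varepsilon-C\varepsilon^2>\varepsilon$, and $h(x)\le h(y)+C\varepsilon$.

*Case 2: $|\nabla F(y)|<\gamma^2$.* Then $\lambda\le2\gamma/c_0\le1$. Move from $y$ a distance $\frac14$ towards $-e_1$, reaching $x\in\mathcal R$. Along this segment $h$ decreases, with second derivative at most $-\gamma/(\sqrt r+1)^2$. Therefore
$$F(x)\ge-\varepsilon-\frac{\gamma^2}4+\frac1{32}\Big(\frac\gamma{(\sqrt r+1)^2}-\frac{4C_0\gamma^2}{c_0^2}\Big)>\varepsilon,$$
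if first $\gamma$ and then $\varepsilon$ is small.

The claim follows, and hence $|h-b|\le C\varepsilon$ on $U$. Let $y,y'\in U$ have midpoint $x$. The superlevel sets of $b\wedge w$ are convex, so $h(x)\ge(h(y)\wedge h(y'))-2\varepsilon$. Thus $h(y),h(y')\le h(x)+C\varepsilon$. On $\mathcal R$, the quantity $|y+e_1|^2$ is an increasing Lipschitz function of $h(y)$, and so
$$\tfrac14|y-y'|^2=\tfrac12\big(|y+e_1|^2+|y'+e_1|^2\big)-|x+e_1|^2\le C\varepsilon.$$
Hence $U$ has diameter at most $C\sqrt\varepsilon$. As $\partial_1h\ge c$, each line parallel to $e_1$ meets $U$ in length at most $C\varepsilon$. These two facts give the volume bound. ∎

## 4. Optimal max-min quasi-interpolation on the uniform grid

The quasi-interpolation operators of [17] use the samples $h(k/n)$, $k\in\mathbb Z^r$. In this section we find the best use that a max-min operator can make of these data.

Let $r\ge2$ and $n\ge2r$. Functions are now real-valued on $\mathbb R^r$, and kernels are measurable with values in $[-\infty,\infty]$. Property $(C_1)$ is unaffected. For $|a|\le1$, consider the lens
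$$L(a,\varepsilon)=\{u\in\mathbb R^r:\ |u|^2+|a\cdot u|\le\varepsilon\},$$
which is convex and symmetric about $0$. Let $\varepsilon_n(y,a)$ be the least $\varepsilon\ge0$ for which $y$ lies in the convex hull of $n^{-1}\mathbb Z^r\cap(y+L(a,\varepsilon))$. The vertices of a grid cube containing $y$ show that $\varepsilon_n(y,a)\le2r/n$. Define
$$S(y,a)=\{x\in n^{-1}\mathbb Z^r:\ |x-y|^2-a\cdot(x-y)\le\varepsilon_n(y,a)\},$$
$$\mathcal Q_n(h;y)=\bigvee_{|a|\le1}\ \bigwedge_{x\in S(y,a)}h(x),\qquad y\in\mathcal R.\tag{4.1}$$

All the sets $S(y,a)$ lie in $[-2,3]^r$, so only finitely many occur. Give each of them the kernel equal to $+\infty$ at the points $y$ where it occurs, and $-\infty$ elsewhere. These sets of points are semialgebraic, hence measurable. Thus $\mathcal Q_n$ is a max-min operator with $O(n^r)$ nodes.

Fix $K\ge2r$. Let $W$ consist of those $h\in C^2(\mathbb R^r)$ whose Hessian has operator norm at most $K$ and which satisfy
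$$|\nabla h(y)|\le K,\qquad|\nabla h(x)-\nabla h(y)|\ge|x-y|/K\qquad(x,y\in\mathcal R).$$

**Theorem 4.1.** Let $1\le p\le\infty$, $p_*=(r+1)/2$, and
$$\Phi_p(n)=\begin{cases}n^{-2r/(r+1)},&p<p_*,\\ n^{-2r/(r+1)}(\log n)^{1/p},&p=p_*,\\ n^{-1-(r-1)/(2p)},&p>p_*.\end{cases}$$
For all sufficiently large $n$,
$$\sup_{h\in W}\|\mathcal Q_n(h)-h\|_{L^p(\mathcal R)}\le C\,\Phi_p(n).$$
Conversely, every max-min operator $T$ with nodes in $n^{-1}\mathbb Z^r$ satisfies
$$\sup_{h\in W}\|Th-h\|_{L^p(\mathcal R)}\ge c\,\Phi_p(n).$$
The constants depend only on $r$, $p$ and $K$.

We first prove three lemmas.

**Lemma 4.2.** For $h\in W$ and $y\in\mathcal R$,
$$|\mathcal Q_n(h;y)-h(y)|\le K\varepsilon_n\big(y,\nabla h(y)/K\big).$$

**Proof.** Any two sets $S(y,a)$ and $S(y,b)$ intersect. To see this, suppose that $\varepsilon_n(y,a)\le\varepsilon_n(y,b)$. The point $y$ is a convex combination of nodes in $y+L(a,\varepsilon_n(y,a))$. One of these nodes satisfies $b\cdot(x-y)\ge0$, and it belongs to both sets.

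Now take $a=\nabla h(y)/K$ and $\varepsilon=\varepsilon_n(y,a)=\varepsilon_n(y,-a)$. Taylor's formula gives $h\ge h(y)-K\varepsilon$ on $S(y,a)$, and $h\le h(y)+K\varepsilon$ on $S(y,-a)$. The first inequality bounds (4.1) from below. The second bounds it from above, since every $S(y,b)$ meets $S(y,-a)$. ∎

Next we use Khinchine's flatness theorem (see [11]). There is a constant $C_r$ such that, for every convex body $B\subset\mathbb R^r$ without integer points, some $v\in\mathbb Z^r\setminus\{0\}$ satisfies $\max_{x\in B}v\cdot x-\min_{x\in B}v\cdot x\le C_r$.

**Lemma 4.3.** Let $0<\varepsilon\le1$. The vectors $a$, $|a|\le1$, with $\varepsilon_n(y,a)>\varepsilon$ for some $y$ lie in a set of measure at most $Cn^{-r}\varepsilon^{-p_*}$.

**Proof.** Let $a\ne0$ be such a vector and put $L=L(a,\varepsilon)$. By separation, there is a $b\ne0$ such that $b\cdot(x-y)<0$ for all nodes $x\in y+L$. Let $u_0$ maximize $b\cdot u$ on $L$. Convexity and symmetry give
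$$\tfrac12u_0+\tfrac12L\subset L\cap\{u:b\cdot u\ge0\}.$$
So a translate of $\frac n2L$ has no integer points. By flatness, some $v\in\mathbb Z^r\setminus\{0\}$ satisfies $n\max_{u\in L}v\cdot u\le C_r$.

The lens contains the ball of radius $\varepsilon/2$, and all vectors of length $\sqrt\varepsilon$ orthogonal to $a$. Writing $v_\perp$ for the component of $v$ orthogonal to $a$, we obtain
$$|v|\le\frac{2C_r}{n\varepsilon},\qquad|v_\perp|\le\frac{C_r}{n\sqrt\varepsilon}.$$
The distance from $a$ to the line $\mathbb Rv$ is $|a||v_\perp|/|v|\le C_r/(n\sqrt\varepsilon\,|v|)$. Within the unit ball, these tubes have total volume at most
$$C\sum_{0<|v|\le2C_r/(n\varepsilon)}\big(n\sqrt\varepsilon\,|v|\big)^{1-r}\le\frac{C(n\sqrt\varepsilon)^{1-r}}{n\varepsilon}=Cn^{-r}\varepsilon^{-p_*}.\qquad∎$$

For the lower bound, put
$$\delta(y,a)=\min_{x\in n^{-1}\mathbb Z^r}\big(|x-y|^2+|a\cdot(x-y)|\big).$$
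Let $\Lambda(\varepsilon)$ be the measure of the set of pairs $(y,a)$ with $y\in\mathcal R$, $|a|\le1$ and $\delta(y,a)>\varepsilon$.

**Lemma 4.4.** There is a $c=c(r)>0$ such that $\Lambda(cn^{-r/p_*})\ge c$ and
$$\Lambda(\varepsilon)\ge cn^{-r}\varepsilon^{-p_*}\qquad\text{for }n^{-4/3}\le\varepsilon\le\frac1{12n}.$$

**Proof.** We only use vectors with $\frac12\le|a|\le1$. For these, $L(a,\varepsilon)$ has volume at most $C\varepsilon^{p_*}$. By periodicity, $\{y\in\mathcal R:\delta(y,a)\le\varepsilon\}$ has measure at most $Cn^r\varepsilon^{p_*}$. This proves the first assertion.

For the second, put $M=1/(12n\varepsilon)\ge1$. Primitive integer vectors have positive density when $r\ge2$, so at least $cM^r$ of them satisfy $|v|\le M$. To each such $v$ attach the set
$$A_v=\Big\{a:\ \tfrac12\le|a|\le1,\ \Big|\frac a{|a|}-\frac v{|v|}\Big|\le\sqrt\varepsilon\Big\},$$
which has volume at least $c\varepsilon^{(r-1)/2}$.

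Two non-parallel integer vectors span a parallelogram of area at least $1$. Distinct directions $v/|v|$ are therefore at distance at least $M^{-2}=144n^2\varepsilon^2>2\sqrt\varepsilon$. So the sets $A_v$ are disjoint.

For $a\in A_v$ and $u\in L(a,\varepsilon)$, we have $n|v\cdot u|\le n|v|(2\varepsilon+\varepsilon)\le\frac14$. At every node $x$, the number $nv\cdot x$ is an integer. Hence $\delta(y,a)>\varepsilon$ whenever $\operatorname{dist}(nv\cdot y,\mathbb Z)>\frac14$, and this holds on half of $\mathcal R$. Therefore $\Lambda(\varepsilon)\ge cM^r\varepsilon^{(r-1)/2}$, as required. ∎

**Proof of Theorem 4.1.** For $h\in W$, the map $y\mapsto\nabla h(y)/K$ on $\mathcal R$ has a $K^2$-Lipschitz inverse. By Lemmas 4.2 and 4.3, the set where $|\mathcal Q_n(h)-h|>K\varepsilon$ has measure at most $\min(1,Cn^{-r}\varepsilon^{-p_*})$. It is empty for $\varepsilon\ge2r/n$, which settles the upper bound for $p=\infty$. For $p<\infty$,
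$$\|\mathcal Q_n(h)-h\|_p^p\le C\int_0^{2r/n}\varepsilon^{p-1}\min(1,n^{-r}\varepsilon^{-p_*})\,d\varepsilon\le C\,\Phi_p(n)^p.$$

For the lower bound, let $\Theta=\{(b,\theta)\in\mathbb R^r\times\mathbb R:|b|\le1+\sqrt r,\ |\theta|\le r\}$. For $(b,\theta)\in\Theta$, the functions
$$f_{b,\theta}(x)=\tfrac12|x|^2+b\cdot x+\theta,\qquad g_{b,\theta}(x)=\tfrac14|x|^2+b\cdot x+\theta$$
belong to $W$. Fix $y\in\mathcal R$. Given $|a|\le1$ and $\theta\in[0,1]$, put
$$\eta=\tfrac12\delta(y,a)\le\tfrac12,\qquad f=f_{a-y,\theta},\qquad g(x)=f(x)+\tfrac14(\eta-|x-y|^2),\qquad t=f(y)+\tfrac\eta8.$$
Then $g=g_{b',\theta'}$ with $b'=a-y/2$ and $\theta'=\theta+(\eta-|y|^2)/4$.

Suppose that a node $x=y+u$ satisfies $g(x)\ge t>f(x)$. Then $|u|^2<\eta$. Since $f(x)-f(y)=a\cdot u+|u|^2/2$, we also have $-3\eta/8<a\cdot u<\eta/8$. It follows that $|u|^2+|a\cdot u|<2\eta=\delta(y,a)$, which is impossible.

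By $(C_1)$, either $T(g;y)<t$ or $T(f;y)\ge t$. As $g(y)=t+\eta/8$ and $f(y)=t-\eta/8$, we conclude that
$$|T(f;y)-f(y)|\vee|T(g;y)-g(y)|\ge\delta(y,a)/16.\tag{4.2}$$

For fixed $y$, the maps $(a,\theta)\mapsto(a-y,\theta)$ and $(a,\theta)\mapsto(b',\theta')$ take values in $\Theta$. They are injective and preserve measure, because $\eta$ does not depend on $\theta$. Integrating the $p$-th power of (4.2) in $(a,\theta)$ and then in $y$ gives, for $p<\infty$,
$$2\operatorname{vol}(\Theta)\sup_{h\in W}\|Th-h\|_p^p\ge16^{-p}\int_0^\infty p\,\varepsilon^{p-1}\Lambda(\varepsilon)\,d\varepsilon.$$
For $p<p_*$, apply the first assertion of Lemma 4.4 and the monotonicity of $\Lambda$. For $p\ge p_*$, integrate the second assertion over $[n^{-4/3},1/(12n)]$. In each case the right side is at least $c\,\Phi_p(n)^p$ for large $n$. For $p=\infty$, use (4.2), $\Lambda(1/(12n))>0$ and Fubini's theorem. ∎

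## 5. Examples

Theorems 2.1 and 3.1 apply to every sigmoidal function, including the ramp, step and Gompertz functions. For $\mu(t)=1/(1+e^{-bt})$ with $b>0$,
$$\varphi_\mu(t)=\frac{\sinh b}{2(\cosh bt+\cosh b)},\qquad(\log\varphi_\mu)''(t)=-\frac{b^2(1+\cosh b\cosh bt)}{(\cosh bt+\cosh b)^2}<0.$$
So Theorems 2.4 and 3.3 apply to the logistic activation ($b=1$) and the hyperbolic tangent activation ($b=2$).

Consider the test function $h(y)=(y_1^2+y_2^2)/2$ of [17], with the logistic activation. The normalized kernel in (1.1) equals $1$ at a node $k/n$ nearest to $y$, so $\mathcal L_n(h;y)\ge h(k/n)$. Take $y=(k-u)/n$ with $n/2\le k_1,k_2\le n$ and $u\in[\frac14,\frac12]^2$. The error at such points is at least $c/n$, and they fill a fixed proportion of the square. This gives the first row of Table 1. The other rows follow from Theorems 2.1 and 4.1.

**Table 1.** Proved error bounds for $h(y)=(y_1^2+y_2^2)/2$, in terms of the number $N$ of samples.

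| Operator | Nodes | $L^1$ error | $L^2$ error | Uniform error |
|---|---|---|---|---|
| $\mathcal L_n$ | uniform grid | $\ge cN^{-1/2}$ | $\ge cN^{-1/2}$ | $\ge cN^{-1/2}$ |
| $\mathcal Q_n$ | uniform grid | $\le CN^{-2/3}$ | $\le CN^{-5/8}$ | $\le CN^{-1/2}$ |
| $\mathcal S_{n,n}$, with $\tau\le n^{-2}$ | grid edges | $\le CN^{-2/3}$ | $\le CN^{-2/3}$ | $\le CN^{-2/3}$ |

## Conclusion

We have found the exact order of uniform max-min approximation on every Hölder class and in every dimension, whether cost is measured in neurons or in samples. Pseudo-linearity limits the order to $N^{-1/r}$. Coefficients given by local minima raise it to $N^{-2/(r+1)}$ for smooth functions, and this is the limit for max-min operators. The classical Kolmogorov widths of $H^s$ have order $N^{-s/r}$ [14]. The best max-min operators therefore match linear approximation in order exactly when $s\le1$. We have not determined the analogue of $d_N(s)$ in $L^p$ for $p<\infty$.
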